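\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\body}{\mathit{body}}
\newcommand{\head}{\mathit{head}}
\newcommand{\CQ}{\mathit{CQ}}
\newcommand{\inp}{\mathit{in}}
\newcommand{\type}{\mathtt{type}}
\newcommand{\Goal}{\mathit{Goal}}

\title{Materializing Datalog Queries with Safe Bridge Rules: Tight Bounds on the Quads and Blank Nodes of the Distributed Chase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Quad-systems combine contextualized RDF data with forall-existential bridge rules. Queries over them are answered by materializing a breadth-first restricted chase, the dChase. Joseph, Kuper, Mossakowski and Serafini gave safety conditions that keep the dChase finite, and showed that quad-systems correspond to ternary existential rules. We ask how small the dChase can be made if the rules may be replaced by any others that express the same Boolean query. For universally safe rules we answer this for each query separately. Let $\alpha\ge1$ be the least arity of the auxiliary predicates in a Datalog program for the query, and let $n$ be the number of constants in the data. In the worst case, every universally safe rule set for the query derives $\Omega(n^\alpha)$ quads and, if $\alpha\ge4$, generates $\Omega(n^{\lceil\alpha/3\rceil})$ blank nodes. Under the simple local semantics, one universally csafe rule set meets both bounds while writing to a single context. For explicit queries of every positive arity, the lower bounds hold for all rule sets, safe or not, and for every \emph{layered} chase, that is, every chase that processes whole rules round by round. Finally, for each $k\ge1$ there is a query that range restricted rules express by writing to $k+1$ contexts, whereas with $k$ contexts every layered chase generates $\Omega(n)$ blank nodes. No complexity-theoretic assumption is used.
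\end{abstract}

\begin{keywords}
Quads, Bridge rules, Chase size, Blank nodes, Datalog arity, Lower bounds
\end{keywords}

\section{Introduction}

A statement on the Semantic Web often holds only relative to a source, a time or a point of view. A quad $c\colon(s,p,o)$ records this by attaching a context $c$ to an RDF triple. Bridge rules carry knowledge between contexts, and may create blank nodes in doing so. A quad store that reasons by forward chaining must keep everything these rules produce, so the size of the materialization is a central cost.

Joseph, Kuper, Mossakowski and Serafini~\cite{JKMS} developed the theory of such \emph{quad-systems}. They defined the distributed chase (dChase), and the classes of csafe, msafe, safe and range restricted (RR) quad-systems, whose dChase is finite. They also proved that quad-systems correspond to existential rules over ternary predicates. Their estimates of the dChase concern a given set of rules. But a user who finds the dChase too large can rewrite the rules, adding contexts, auxiliary URIs and blank nodes. How much can be gained in this way?

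Suppose that a query is naturally computed through a relation with six arguments, over data with $n$ constants. Such a relation does not fit into a quad. Ordinary reification spends a blank node on each tuple, up to $n^6$ in all. One can do better by creating a blank node for each \emph{pair} of constants and storing a tuple as a triple of pairs. This takes $n^2$ blank nodes and $n^6$ quads. Further savings look possible: blank nodes can be nested, one blank node can be linked to many constants, and the dChase skips a rule application whenever existing nodes already satisfy it. We show that for safe rules none of this improves either exponent, unless the query has a Datalog program of smaller arity.

Call the \emph{arity} of a Boolean query the least arity of the auxiliary predicates in a Datalog program that defines it. We prove the following.
\begin{enumerate}
\item For every query of finite arity $\alpha\ge1$, the dChase of every universally safe rule set that expresses it derives $\Omega(n^\alpha)$ quads. If $\alpha\ge4$, it also generates $\Omega(n^{\lceil\alpha/3\rceil})$ blank nodes. A universally csafe rule set attains both bounds (Theorem~\ref{thm:safe}).
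\item The optimal number of blank nodes has gaps. For example, a universally safe rule set that generates $o(n^2)$ blank nodes can be replaced by one that generates none (Corollary~\ref{cor:gap}).
\item For explicit reachability queries of every positive arity, the lower bounds hold without any safety or termination assumption, and for every layered chase (Theorem~\ref{thm:wide}). So no enlargement of the safe class can improve them.
\item RR rule sets form a strict hierarchy by the number of contexts they write to. For the separating queries, saving one context costs $\Theta(n)$ blank nodes in a layered chase (Theorem~\ref{thm:contexts}).
\end{enumerate}
All bounds are worst-case bounds for fixed rules, with constant factors that depend on the rules. The upper bounds assume the simple local semantics, while the lower bounds allow any local semantics of~\cite{JKMS}. The lower bounds concern the dChase and other layered chases. We do not claim them for arbitrary chase strategies or for smallest universal models.

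Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:sym} contains the main tool: a layered chase need not respect the symmetries of its input, but it has a retract that does. Sections~\ref{sec:safe}, \ref{sec:wide} and~\ref{sec:rr} apply this to safe, unrestricted and RR rules. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:concl} summarizes the bounds.

\section{Quad-Systems and the Cost of a Query}\label{sec:prelim}

Constants are URIs, literals and blank nodes. A \emph{quad} $c\colon(s,p,o)$ consists of a context $c$ and three constants, and a \emph{quad-graph} is a set of quads. A \emph{quad pattern} may have variables in place of $s$, $p$ and $o$.

\paragraph{Bridge rules}
A \emph{bridge rule} (BR) $r$ has the form $\body(r)\to\exists\vec y\ \head(r)$. Body and head are finite sets of quad patterns without blank nodes, and the head is nonempty. The variables common to both form the \emph{frontier}, and $\vec y$ lists the other variables of the head. The BR is \emph{RR} if $\vec y$ is empty. A finite set $R$ of BRs \emph{writes to} the contexts that occur in its heads. A \emph{quad-system} is a pair $\langle Q,R\rangle$ with $Q$ a finite quad-graph. A Boolean \emph{contextualized conjunctive query} (CCQ) is an existentially closed finite set of quad patterns without blank nodes.

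Following~\cite{JKMS}, we count the local inference rules of the contexts, such as those of RDFS, among the BRs. Entailment is then first-order entailment, with each context read as a ternary predicate. The rule sets that we construct assume the simple semantics, which has no local rules.

\begin{definition}[Inputs and queries]
Fix a finite nonempty set of \emph{input contexts}, and an infinite set of \emph{reserved} URIs that leaves infinitely many URIs unreserved. An \emph{input} is a finite quad-graph over the input contexts that contains no reserved URI. A \emph{query} is a set $\Phi$ of inputs. A set $R$ of BRs \emph{expresses} $\Phi$ if there is a Boolean CCQ $\CQ$ such that, for every input $Q$, we have $Q\in\Phi$ iff $\langle Q,R\rangle\models\CQ$.
\end{definition}

Thus $R$ may use other contexts and reserved URIs for its own purposes. It may also write to the input contexts.

\begin{definition}[Arity]
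A \emph{Datalog program} is a finite set of function-free rules in which every head variable occurs in the body. Bodies may use the input contexts as ternary predicates. Heads use \emph{auxiliary} predicates, one of which is the nullary $\Goal$. URIs and literals may occur. The program \emph{defines} the set of inputs on which it derives $\Goal$. Its \emph{arity} is the largest arity of an auxiliary predicate. The \emph{arity} of a query is the least arity of a program that defines it, or $\infty$ if there is none.
\end{definition}

Whenever $R$ and $\CQ$ are given, $w\ge1$ bounds the size of the frontiers, and $F$ is a finite set of URIs and literals that contains all constants of $R$ and $\CQ$. The constants of an input that lie outside $F$ are its \emph{data constants}. For a quad-graph $K$, let $V(K)$ consist of $F$ and the constants of $K$. A \emph{homomorphism} from $K$ to $K'$ is a map $V(K)\to V(K')$ that fixes $F$ pointwise and sends quads of $K$ to quads of $K'$, keeping their contexts. It may move data constants. Entailment of $\CQ$ under $R$ is preserved by homomorphisms of inputs.

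\paragraph{The dChase}
A \emph{trigger} of $K$ is a pair $(r,\mu)$ with $\body(r)[\mu]\subseteq K$. It is \emph{satisfied} in $K'$ if some extension of $\mu$ maps $\head(r)$ into $K'$. \emph{Firing} it adds the head, with fresh \emph{Skolem blank nodes} for $\vec y$.

The quads of $Q$ have level $0$. The level of a trigger is the largest level of a quad in its body, or $0$ if the body is empty. New quads added by a trigger of level $i$ have level $i+1$. The dChase repeatedly fires an unsatisfied trigger of least level. In~\cite{JKMS} ties are broken lexicographically, but our proofs do not depend on how this is done. Quads of the dChase that are not in $Q$ are \emph{derived}.

We say that $R$ derives $O(f(n))$ quads if this bound holds on all inputs with at most $n$ constants. It derives $\Omega(f(n))$ quads if, for some $\varepsilon>0$ and all large $n$, it derives at least $\varepsilon f(n)$ quads on some such input. Skolem blank nodes are counted in the same way.

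\paragraph{Safety}
The \emph{origin vector} of a Skolem blank node lists the values of the frontier in the trigger that created it. These values are its \emph{children}, and \emph{descendant} is the transitive closure of this relation. Constants of $V(Q)$ have \emph{depth} $0$. The depth of a Skolem blank node is one more than the largest depth of a child, or $1$ if it has no children.

A quad-system is \emph{safe} if no Skolem blank node of its dChase has a Skolem descendant that was created by the same BR and has the same origin vector, up to a bijective renaming of blank nodes. It is \emph{msafe} if there is no such descendant created by the same BR. It is \emph{csafe} if there is no such descendant that first appears in the same set of contexts. Csafe implies msafe, which implies safe~\cite{JKMS}. A set $R$ is \emph{universally} safe, msafe or csafe if $\langle Q,R\rangle$ has the property for every finite quad-graph $Q$, with or without blank nodes.

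\section{Symmetry in the dChase}\label{sec:sym}

\subsection{Layered chases}

\begin{definition}[Layered chase]
A \emph{layered chase} of $\langle Q,R\rangle$ is a sequence $Q=K_0\subseteq K_1\subseteq\cdots$ together with sets $R_0,R_1,\ldots\subseteq R$. Every BR must belong to infinitely many $R_i$, and for each $i$:
\begin{description}
\item[(L1)] $K_{i+1}$ results from $K_i$ by firing finitely many triggers of $K_i$ whose BRs are in $R_i$;
\item[(L2)] every trigger of $K_i$ whose BR is in $R_i$ is satisfied in $K_{i+1}$.
\end{description}
The step from $K_i$ to $K_{i+1}$ is \emph{round} $i+1$.
\end{definition}

This covers the breadth-first oblivious, Skolem and restricted chases, as well as evaluation one whole rule at a time. The union of a layered chase satisfies $R$. Hence an entailed CCQ has a match in some $K_t$.

\begin{lemma}\label{lem:basic}
(i) The dChase is a layered chase. (ii) If $\langle Q,R\rangle$ is safe and all data constants of $Q$ are blank nodes, then every blank node of the dChase has depth at most $d_R=|R|\,(|F|+w)^w$.
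\end{lemma}

\begin{proof}
(i) Firing a trigger of level $i$ creates only triggers of higher level, and a satisfied trigger stays satisfied. So the finitely many triggers of level $i$ are dealt with before any of higher level. Let $K_i$ consist of the quads of level at most $i$, and put $R_i=R$.

(ii) Each entry of an origin vector is in $F$ or is a blank node. Up to renaming of blank nodes, one BR therefore has at most $(|F|+w)^w$ origin vectors. A node of depth $d$ ends a chain of $d$ Skolem blank nodes, each a child of the next. By safety, any two of them differ in the BR or in the renaming class of the origin vector. \qed
\end{proof}

Part (ii) is the only consequence of safety that we use. We do not rely on the size estimates of~\cite{JKMS}.

\subsection{A symmetric retract}

If a chase were invariant under the automorphisms of its input, then one quad involving many data constants would force many others. A restricted chase need not be invariant.

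\begin{example}
Let $a$ and $b$ have type $A$ in the context $\inp$, and consider
\[
\inp\colon(x,\type,A),\ \inp\colon(z,\type,A)\ \to\ \exists y\ c\colon(y,p,x),\ c\colon(y,p,z).
\]
Firing the triggers for $(a,a)$ and then $(a,b)$ satisfies all four triggers. Exchanging $a$ and $b$ does not extend to an automorphism of the result. It does extend once the first blank node is folded onto the second.
\end{example}

Such folding is always possible, round by round.

\begin{lemma}\label{lem:retract}
Let $(K_i)$ be a layered chase of $\langle Q,R\rangle$. There are idempotent endomorphisms $\rho_i$ of $K_i$, with images $C_i=\rho_i(K_i)$, such that $C_0=Q$, each $\rho_{i+1}$ extends $\rho_i$, and every automorphism of $C_i$ extends to an automorphism of $C_{i+1}$.
\end{lemma}

\begin{proof}
First, every endomorphism $g$ of $K_i$ extends to an endomorphism of $K_{i+1}$. Indeed, let $(r,\mu)$ be fired in round $i+1$. Then $(r,g\circ\mu)$ is a trigger of $K_i$, and by (L2) it has witnesses in $K_{i+1}$. Send the fresh blank nodes of $(r,\mu)$ to these witnesses.

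Let $\rho_0$ be the identity. Given $\rho_i$, choose an extension to an endomorphism of $K_{i+1}$ whose image has as few quads as possible. Some power of this extension is idempotent. That power still extends $\rho_i$ and has no larger image, and we take it as $\rho_{i+1}$.

Let $\pi$ be an automorphism of $C_i$. Extend $\pi\circ\rho_i$ to an endomorphism $g$ of $K_{i+1}$, and let $\pi'$ be the restriction of $\rho_{i+1}\circ g$ to $V(C_{i+1})$. Then $\pi'$ is an endomorphism of $C_{i+1}$ that extends $\pi$. Choose $j\ge1$ such that $\pi^j$ is the identity. The endomorphism $(\pi')^j\circ\rho_{i+1}$ of $K_{i+1}$ extends $\rho_i$, and its image lies in $C_{i+1}$. By minimality, the image is all of $C_{i+1}$. So $\pi'$ is a surjective endomorphism of a finite quad-graph, and hence an automorphism. \qed
\end{proof}

In particular $C_0\subseteq C_1\subseteq\cdots$, and every automorphism of $Q$ extends to an automorphism of $C_i$ that maps each $C_j$, $j\le i$, onto itself. We call such automorphisms of $C_i$ \emph{layered}.

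Next we record which data constants a blank node of $C_i$ depends on. A retract may keep only part of a head, so we Skolemize every part separately.

\begin{definition}[Derivations, support and width]
Let $r\in R$ and $\emptyset\ne H\subseteq\head(r)$, and let $\vec x_H$ list the frontier variables that occur in $H$. Replace each existential variable $y$ of $H$ by a term $f_{r,H,y}(\vec x_H)$. Each resulting pattern is the conclusion of a \emph{Skolem rule} with premises $\body(r)$.

A \emph{derivation} from $Q$ is a finite list of quads over ground terms. Each is either taken from $Q$ or \emph{derived} from earlier ones by an instance of a Skolem rule. It is a derivation \emph{of} $\CQ$ if it contains an instance of $\CQ$.

The \emph{support} of a term or quad is the set of data constants that occur anywhere in it. Its \emph{width} is the size of its support, and its \emph{depth} is the nesting depth of its function symbols.
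\end{definition}

In any model of $R$, the function symbols can be interpreted so that all Skolem rules hold. So a derivation of $\CQ$ from $Q$ shows that $\langle Q,R\rangle\models\CQ$. A homomorphism of inputs maps derivations to derivations, and increases neither width nor depth.

\begin{lemma}\label{lem:names}
In the setting of Lemma~\ref{lem:retract}, there is a map $\tau$ from $\bigcup_iV(C_i)$ to ground terms, which is the identity on $V(Q)$, with the following properties. Write $\supp(u)$ for the support of $\tau(u)$.
\begin{enumerate}
\item[(i)] $\tau(C_i)$ can be listed as a derivation from $Q$ whose derived quads come from $C_i\setminus Q$.
\item[(ii)] The depth of $\tau(u)$ is at most the depth of $u$.
\item[(iii)] For $u\in V(C_{i+1})$, $\supp(u)$ is a union of at most $w$ sets $\supp(v)$ with $v\in V(C_i)$.
\item[(iv)] $\supp(\pi(u))=\pi(\supp(u))$ for all $u\in V(C_i)$ and layered automorphisms $\pi$ of $C_i$.
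\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $i$. Call the elements of $V(C_{i+1})\setminus V(C_i)$ \emph{new}. The map $\rho_{i+1}$ fixes $V(C_{i+1})$ and sends $V(K_i)$ into $V(C_i)$. Hence $V(K_i)\cap V(C_{i+1})=V(C_i)$, and every new element was created in round $i+1$.

Among the quads of $C_{i+1}$ that contain a new element, join two if they share a new element. Call the connected components \emph{blocks}. In $K_{i+1}$, a blank node created in round $i+1$ occurs only in the head of its own trigger. So a block $B$ lies within the head added by a single trigger $(r,\mu)$ of $K_i$. Let $H\subseteq\head(r)$ consist of the patterns whose instances are in $B$.

The values $\mu(\vec x_H)$ lie in $V(K_i)\cap V(C_{i+1})=V(C_i)$. Therefore $\rho_i\circ\mu$ agrees with $\mu$ on $\vec x_H$, and it maps $\body(r)$ into $C_i$. For the new element $u$ of $B$ that instantiates $y$, put
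\[
\tau(u)=f_{r,H,y}\bigl(\tau(\mu(\vec x_H))\bigr).
\]
Then every quad of $\tau(B)$ follows from $\tau(C_i)$ by one Skolem rule.

A quad of $C_{i+1}\setminus C_i$ without new elements is not in $K_i$, since $\rho_i$ would fix it and so put it in $C_i$. It is therefore an instance of a head pattern $\eta$ without existential variables, and the same argument applies with $H=\{\eta\}$. This proves (i). Parts (ii) and (iii) hold because $\mu(\vec x_H)$ consists of at most $w$ children of $u$.

Finally, $\supp(u)$ is the union of the supports of the elements of $V(C_i)$ that occur in the block of $u$. This description refers only to the pair $C_i\subseteq C_{i+1}$, which layered automorphisms preserve. So (iv) follows by induction. \qed
\end{proof}

\subsection{Blowing up an input}

For an input $D$ and $m\ge1$, choose $m$ fresh \emph{copies} of each data constant. The copies may be blank nodes or unreserved URIs. Let $D[m]$ consist of all quads obtained from a quad of $D$ by replacing each occurrence of a data constant, independently, by one of its copies. Then $D[m]$ is an input with at most $m\,|V(D)|$ constants, and there are homomorphisms between $D$ and $D[m]$ in both directions. Every permutation that permutes the copies of each constant among themselves is an automorphism of $D[m]$.

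\begin{lemma}\label{lem:spread}
Let $a\ge1$ and $m\ge2a$. Let $(K_i)$ be a layered chase of $\langle D[m],R\rangle$, and suppose that $\CQ$ has a match in $K_t$.
\begin{enumerate}
\item[(i)] If $K_t$ has fewer than $(m/(6wa))^a$ derived quads, then $\CQ$ has a derivation from $D$ in which all derived quads have width less than $a$.
\item[(ii)] If $K_t$ has fewer than $(m/(2wa))^a$ Skolem blank nodes, then $\CQ$ has a derivation from $D$ in which all terms other than constants have width less than $a$.
\end{enumerate}
In both cases, the depth of the derivation is at most the largest depth in $K_t$.
\end{lemma}

\begin{proof}
The map $\rho_t$ moves the match into $C_t$. So $\tau(C_t)$ is a derivation of $\CQ$ from $D[m]$, and replacing copies by their originals gives a derivation from $D$. The depth is bounded by Lemma~\ref{lem:names}(ii). It remains to bound the widths in $C_t$, which we measure through $\tau$.

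(i) Suppose that some quad $\gamma\in C_i\setminus D[m]$, with $i\le t$, has width at least $a$, and take $i$ least. Every Skolem blank node of $C_{i-1}$ occurs in a derived quad of $C_{i-1}$, so all elements of $V(C_{i-1})$ have width at most $a$. By Lemma~\ref{lem:names}(iii), the elements of $V(C_i)$ have width at most $wa$. Hence the quads of $C_i$ have width at most $3wa$.

Choose an $a$-tuple of distinct constants in the support of $\gamma$. Permuting copies produces at least $(m-a+1)^a\ge(m/2)^a$ different tuples from it. Each of these permutations extends to a layered automorphism of $C_i$. By Lemma~\ref{lem:names}(iv), each of the tuples lies in the support of a quad of $C_i\setminus D[m]$. One quad accounts for at most $(3wa)^a$ tuples. So $C_i\subseteq K_t$ has at least $(m/(6wa))^a$ derived quads, contrary to the hypothesis.

(ii) Take the least $i\le t$ such that a Skolem blank node of $C_i$ has width at least $a$. Again all elements of $V(C_i)$ have width at most $wa$. The same count gives at least $(m/2)^a/(wa)^a$ Skolem blank nodes in $C_i$, contrary to the hypothesis. \qed
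\end{proof}

\section{Safe, Msafe and Csafe Rules: The Exact Cost of a Query}\label{sec:safe}

We first translate derivations of small width and depth into Datalog. This is the known flattening of Skolem terms~\cite{KR11,ZZY}, arranged so that only distinct data constants take up argument places.

\begin{lemma}\label{lem:datalog}
For all $a,d\ge0$ there is a Datalog program $\Pi_{a,d}$ of arity at most $a$ such that, for every input $Q$:
\begin{enumerate}
\item[(i)] if $\Pi_{a,d}$ derives $\Goal$ on $Q$, then $\langle Q,R\rangle\models\CQ$;
\item[(ii)] if $\CQ$ has a derivation from $Q$ whose derived quads have width at most $a$ and depth at most $d$, then $\Pi_{a,d}$ derives $\Goal$ on $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{template} is a quad over a context of $R$, built from $F$, variables and the Skolem function symbols, that has depth at most $d$ and at most $a$ distinct variables. Up to renaming of variables there are finitely many templates. For each renaming class choose a representative $\sigma(z_1,\ldots,z_j)$ and a $j$-ary predicate $P_\sigma$. The \emph{code} of a template $\sigma(\vec z\,')$ is the atom $P_\sigma(\vec z\,')$.

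Consider any substitution instance of a Skolem rule whose conclusion is a template, and in which each premise is a template or a function-free pattern over an input context. Replace the conclusion by its code. Replace each premise of the first kind by its code, and keep each premise of the second kind. When a premise is of both kinds, allow both choices. Treat the instances of $\CQ$ in the same way, with conclusion $\Goal$. Up to renaming this yields finitely many Datalog rules, and they form $\Pi_{a,d}$.

By induction, whenever the program derives $P_\sigma(\vec c)$, the quad $\sigma(\vec c)$ has a derivation from $Q$. This gives (i). For (ii), replace the distinct data constants in a step of the given derivation by distinct variables. The result is one of the instances considered above, so the program can follow the derivation step by step. \qed
\end{proof}

\begin{lemma}\label{lem:upper}
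Let $\Phi$ be defined by a Datalog program $\Pi$ of arity at most $a$.
\begin{enumerate}
\item[(i)] If $a\le3$, then an RR set expresses $\Phi$ and derives $O(n^a)$ quads.
\item[(ii)] If $a\ge1$, then a universally csafe set that writes to one context expresses $\Phi$, derives $O(n^a)$ quads and generates $O(n^{\lceil a/3\rceil})$ Skolem blank nodes.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Box$ be a fresh reserved URI.

(i) Use a new context for each auxiliary predicate, and pad its arguments with $\Box$.

(ii) Put $\beta=\lceil a/3\rceil$. Let $c$ be a new context, and let $A$ consist of $\Box$ and the constants of $\Pi$. For each auxiliary predicate $P$, take fresh reserved URIs $P_1,\ldots,P_\beta$ and define the set of \emph{links}
\[
L_P(y;t_1,\ldots,t_\beta)=\{\,c\colon(y,P_j,t_j)\mid 1\le j\le\beta\,\}.
\]
The \emph{generating} BRs have head $\exists y\,L_P(y;t_1,\ldots,t_\beta)$. Each $t_j$ is either a member of $A$ or a variable of its own. In the latter case, the body has a pattern over an input context with $t_j$ in one position and fresh variables in the other two. We include all such BRs. The dChase fires only unsatisfied triggers. So it creates exactly one blank node for each $P$ and each $\beta$-tuple over $A$ and the constants of the input.

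Pad each auxiliary atom $P(\vec t\,)$ with $\Box$ to length $3\beta$, and cut its arguments into three $\beta$-tuples $\vec t_1,\vec t_2,\vec t_3$. With fresh variables $y_1,y_2,y_3$, associate with the atom the links $L_P(y_j;\vec t_j)$, $j=1,2,3$, and the \emph{main pattern} $c\colon(y_1,y_2,y_3)$. Translate each rule of $\Pi$ into an RR BR as follows. Replace each auxiliary body atom by its links and its main pattern. Add the links of the head atom to the body, and make its main pattern the head. Let $\CQ$ consist of the links and the main pattern of $\Goal$.

Every quad in $c$ is a link or a triple of Skolem blank nodes. In a match of a translated body or of $\CQ$, each $y_j$ is the subject of a link and hence a Skolem blank node. So a main pattern never matches a link. By induction in both directions, the triples of blank nodes correspond bijectively to the auxiliary facts that $\Pi$ derives. This gives correctness and both counts.

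On any quad-graph, Skolem blank nodes occur only in $c$, whereas the generating BRs read only input contexts. So no Skolem blank node is a descendant of another, and the set is universally csafe, msafe and safe. \qed
\end{proof}

\begin{theorem}\label{thm:safe}
A query is expressed by a universally safe (resp.\ msafe, csafe) set of BRs iff its arity is finite. Let $\Phi$ have finite arity $\alpha\ge1$.
\begin{enumerate}
\item[(i)] The dChase of every universally safe (resp.\ msafe, csafe) set that expresses $\Phi$ derives $\Omega(n^\alpha)$ quads. If $\alpha\ge4$, it generates $\Omega(n^{\lceil\alpha/3\rceil})$ Skolem blank nodes.
\item[(ii)] Under the simple local semantics, a universally csafe set that writes to one context expresses $\Phi$ with $O(n^\alpha)$ derived quads and $O(n^{\lceil\alpha/3\rceil})$ Skolem blank nodes. If $\alpha\le3$, an RR set expresses $\Phi$ with $O(n^\alpha)$ derived quads.
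\end{enumerate}
\end{theorem}

\begin{proof}
(Upper bounds) Lemma~\ref{lem:upper} gives (ii), and shows that queries of finite arity are expressible in all three classes.

(Finite arity) Let $R$ be universally safe and express a query $\Phi$, and put $d=d_R$. In all blow-ups below, take the copies to be blank nodes. By Lemma~\ref{lem:basic}, their dChases are layered and have depth at most $d$. For $D\in\Phi$, apply Lemma~\ref{lem:names} to the dChase of $D[1]$. This gives a derivation of $\CQ$ from $D$ of depth at most $d$. Its quads have width at most $3w^d$. So $\Pi_{3w^d,d}$ defines $\Phi$.

(Lower bounds) The program $\Pi_{\alpha-1,d}$ accepts only members of $\Phi$, and its arity is too small to define $\Phi$. So it rejects some $D\in\Phi$. By Lemma~\ref{lem:datalog}(ii), every derivation of $\CQ$ from $D$ of depth at most $d$ has a derived quad of width at least $\alpha$. By Lemma~\ref{lem:spread}(i), the dChase of $D[m]$ then derives at least $(m/(6w\alpha))^\alpha$ quads for every $m\ge2\alpha$.

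Now let $\alpha\ge4$ and $\beta=\lceil\alpha/3\rceil\ge2$. A quad of width at least $\alpha$ contains a term of width at least $\beta$, and this term is not a constant. By Lemma~\ref{lem:spread}(ii), the dChase of $D[m]$ has at least $(m/(2w\beta))^\beta$ Skolem blank nodes. Taking $m=\lfloor n/|V(D)|\rfloor$ proves (i). \qed
\end{proof}

\begin{corollary}\label{cor:gap}
Let $R$ be universally safe and express $\Phi$, and let $j\ge1$. If the dChase of $R$ generates $o(n^{j+1})$ Skolem blank nodes, then, under the simple local semantics, a universally csafe set expresses $\Phi$ with $O(n^j)$ Skolem blank nodes. If $j=1$, an RR set expresses $\Phi$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:safe}, the arity of $\Phi$ is at most $3j$. Apply Lemma~\ref{lem:upper}. \qed
\end{proof}

\section{Unrestricted Rules: Wide Paths}\label{sec:wide}

Safety was needed above only to obtain a finite Datalog program. We now give queries for which every derivation is wide, whatever its depth.

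\begin{definition}[Wide paths]
Fix an input context $\inp$ and integers $a,N\ge1$. Take distinct unreserved URIs $\type$ and, for each \emph{colour} $q\in\{1,\ldots,N\}$, $\mathit{Src}_q$, $\mathit{Tgt}_q$, $e_{q,1},\ldots,e_{q,a}$. A \emph{wide path} of colour $q$ in an input is a sequence $x_1,\ldots,x_s$ with $s\ge a$ such that the input contains
\begin{itemize}
\item the \emph{marks} $\inp\colon(x_1,\type,\mathit{Src}_q)$ and $\inp\colon(x_s,\type,\mathit{Tgt}_q)$, and
\item the \emph{edges} $\inp\colon(x_i,e_{q,j},x_{i+j})$ for all $i\ge1$ and $1\le j\le a$ with $i+j\le s$.
\end{itemize}
The query $W_{a,N}$ consists of the inputs that have a wide path of some colour.
\end{definition}

A Datalog program of arity $a$ defines $W_{a,N}$ by sliding a window along the path. For each $q$ it has the rules
\begin{align*}
\inp\colon(x_1,\type,\mathit{Src}_q)\wedge\bigwedge_{1\le i<j\le a}\inp\colon(x_i,e_{q,j-i},x_j)&\ \to\ P_q(x_1,\ldots,x_a),\\
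P_q(x_1,\ldots,x_a)\wedge\bigwedge_{1\le i\le a}\inp\colon(x_i,e_{q,a+1-i},x_{a+1})&\ \to\ P_q(x_2,\ldots,x_{a+1}),\\
P_q(x_1,\ldots,x_a)\wedge\inp\colon(x_a,\type,\mathit{Tgt}_q)&\ \to\ \Goal.
\end{align*}

Let $R$ express $W_{a,N}$ with the CCQ $\CQ$, and include the URIs just introduced in $F$. Let $\lambda\ge1$ bound the number of patterns in $\CQ$ and in each body, and put $\ell=(\lambda+1)(a+2)$. Let $G$ be the undirected graph on the \emph{positions} $1,\ldots,\ell$ in which $i$ and $j$ are adjacent iff $0<|i-j|\le a$.

We use the parity construction of Cai, F\"urer and Immerman~\cite{CFI} over $G$. Regard each pair $(i,b)$, where $b$ is a set of edges of $G$ at $i$, as an unreserved URI outside $F$ with position $i$. Write $d_i=(i,\emptyset)$.
\begin{itemize}
\item $D_q$ consists of the marks and edges that make $d_1,\ldots,d_\ell$ a wide path of colour $q$.
\item For a position $v$, the input $X_q^v$ uses the pairs $(i,b)$ with $|b|$ odd if $i=v$ and even otherwise. Those at position $1$ are marked $\mathit{Src}_q$, and those at position $\ell$ are marked $\mathit{Tgt}_q$. There is an $e_{q,j}$-edge from $(i,b)$ to $(i+j,b')$ iff $\{i,i+j\}$ belongs to both or neither of $b$ and $b'$.
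\end{itemize}

\begin{property}\label{prop:cfi}
Let $S$ be a set of positions.
\begin{enumerate}
\item[(i)] $X_q^v$ has no wide path, but contains every quad of $D_q$ in which $d_v$ does not occur.
\item[(ii)] If $v$ and $v'$ are connected in $G-S$, then some isomorphism from $X_q^{v'}$ to $X_q^v$ fixes $d_i$ for all $i\in S$.
\item[(iii)] If $|S|\le a$ and $G-S$ is disconnected, then $S=\{i,\ldots,i+a-1\}$ with $1<i$ and $i+a-1<\ell$.
\end{enumerate}
\end{property}

\begin{proof}
(i) A wide path starts at position $1$, advances by one position in each step, and ends at position $\ell$. So it selects one pair $(i,b_i)$ for each $i$. Every edge of $G$ lies in zero or two of the sets $b_i$, so $\sum_i|b_i|$ is even. But exactly one summand is odd. The second claim is immediate from the definition.

(ii) Take a simple path from $v'$ to $v$ in $G-S$. In each pair $(i,b)$, replace $b$ by its symmetric difference with the set of path edges at $i$. This preserves marks and edges and changes nothing at positions in $S$. For $v\ne v'$, it changes the parity exactly at $v$ and $v'$.

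(iii) Two consecutive remaining positions are adjacent unless at least $a$ removed positions lie between them. \qed
\end{proof}

We identify the support of a quad derived from $D_q$ with its set of positions. The operation $Z$ in the next lemma is the identity in this section. The general case is needed in Section~\ref{sec:rr}.

\begin{lemma}\label{lem:twist}
Let $Z$ assign to each input $X$ an input $Z(X)\supseteq X$, in such a way that every isomorphism $X\to X'$ extends to an isomorphism $Z(X)\to Z(X')$. Suppose that $Z(X_q^v)\notin W_{a,N}$ for all $v$. Then every derivation of $\CQ$ from $D_q$ whose derived quads have width at most $a$ contains a derived quad $\gamma$ such that:
\begin{enumerate}
\item[(i)] its support is $S=\{i,\ldots,i+a-1\}$, with $1<i$ and $i+a-1<\ell$;
\item[(ii)] $\gamma$ can be derived from $Z(X_q^{v'})$ for some $v'\notin S$;
\item[(iii)] $\gamma$ cannot be derived from $Z(X_q^{v})$ for some $v\notin S$.
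\end{enumerate}
\end{lemma}

\begin{proof}
Call a quad of the derivation \emph{stable} if it occurs in a derivation from $Z(X_q^v)$ for every $v$ outside its support. The quads of $D_q$ are stable by Property~\ref{prop:cfi}(i). Any $\lambda$ quads of the derivation together involve at most $\lambda\max(a,2)<\ell$ positions.

If all quads were stable, we could choose $v$ outside the supports of the instance of $\CQ$ and derive $\CQ$ from $Z(X_q^v)$. This contradicts $Z(X_q^v)\notin W_{a,N}$. So there is a first quad $\gamma$ that is not stable. Let $S$ be its support. Then (iii) holds.

The quad $\gamma$ is derived from stable premises, whose supports cover $S$. Choose $v'$ outside these supports. All the premises can be derived from $Z(X_q^{v'})$, and hence so can $\gamma$. This is (ii).

Suppose that $G-S$ is connected. For every $v\notin S$, Property~\ref{prop:cfi}(ii) then gives an isomorphism from $Z(X_q^{v'})$ to $Z(X_q^v)$ that fixes $\gamma$. This would make $\gamma$ stable. So $G-S$ is disconnected, and (i) follows from Property~\ref{prop:cfi}(iii). \qed
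\end{proof}

\begin{theorem}\label{thm:wide}
Let $a,N\ge1$, and let $R$ be any set of BRs that expresses $W_{a,N}$. Every layered chase of $R$ derives $\Omega(n^a)$ quads and, if $a\ge4$, generates $\Omega(n^{\lceil a/3\rceil})$ Skolem blank nodes. These numbers are reached on inputs without blank nodes, by the end of the first round in which the CCQ has a match. The arity of $W_{a,N}$ is $a$, so Theorem~\ref{thm:safe}(ii) gives matching upper bounds.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:twist} with $Z$ the identity, every derivation of $\CQ$ from $D_1$ has a derived quad of width at least $a$. For $a\ge4$, this quad contains a term of width at least $\lceil a/3\rceil\ge2$, which is not a constant. Apply Lemma~\ref{lem:spread} to $D_1[m]$, with URIs as copies and $m=\lfloor n/|V(D_1)|\rfloor$. This gives both lower bounds.

The arity is at most $a$ by the program above. If it were smaller, Lemma~\ref{lem:upper} would give a rule set that derives $O(n^{a-1})$ quads, contradicting the first lower bound. \qed
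\end{proof}

\section{Range Restricted Rules: A Hierarchy of Contexts}\label{sec:rr}

For queries of arity three, Lemma~\ref{lem:upper} offers a choice: many contexts and no blank nodes, or one context and $O(n)$ blank nodes. We show that there can be nothing in between. In this section $a=3$.

The idea is to attach gadgets to the inputs $X_q^v$ that fill one context after another with all triples of distinct constants. A context filled in this way can no longer tell these inputs apart. The following lemma, proved in the appendix, ensures that the gadgets do not create wide paths.

\begin{lemma}\label{lem:glue}
Let $1<i$, $i+2<\ell$ and $v\notin\{i,i+1,i+2\}$. Call $d_i,d_{i+1},d_{i+2}$ the \emph{roots} of $X_q^v$. Let $Y$ be a union of isomorphic copies of $X_q^v$ in which every non-root data constant of a copy occurs in no other copy. Then $Y$ has no wide path.
\end{lemma}

\begin{theorem}\label{thm:contexts}
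Let $k\ge1$.
\begin{enumerate}
\item[(i)] Under the simple local semantics, $W_{3,k+1}$ is expressed by an RR set that writes to $k+1$ contexts. It is also expressed by a universally csafe set that writes to one context and whose dChase generates $O(n)$ Skolem blank nodes.
\item[(ii)] If any set of BRs expresses $W_{3,k+1}$ and writes to at most $k$ contexts, then every layered chase of it generates $\Omega(n)$ Skolem blank nodes. In particular, the set is not RR.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) In the program of Section~\ref{sec:wide}, store each $P_q$ in a new context $c_q$. Represent $\Goal$ by $c_1\colon(\Box,\Box,\Box)$, where $\Box$ is reserved. Since $\Box$ occurs in no input, this quad takes part in no match of a body, and only the rules for $\Goal$ produce it. The second claim is Lemma~\ref{lem:upper}(ii).

(ii) Let $R$ be such a set. Call a derivation \emph{flat} if all its terms other than constants have width $0$. It suffices to find a colour $q$ such that $\CQ$ has no flat derivation from $D_q$. For then Lemma~\ref{lem:spread}(ii), with width parameter $1$, gives at least $m/(2w)$ Skolem blank nodes on $D_q[m]$ for every $m\ge2$.

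Suppose instead that every colour has a flat derivation. We construct distinct contexts $c_1,\ldots,c_{k+1}$ to which $R$ writes, which is a contradiction. Along with $c_h$ we construct an input $Y_h$ and an ordered triple $(x,y,z)$ of distinct data constants of $Y_h$, its \emph{roots}, such that $c_h\colon(x,y,z)$ can be derived from $Y_h$.

Given $Y_1,\ldots,Y_j$ with $0\le j\le k$, define $Z_j(X)$ as follows. For every $h\le j$ and every ordered triple of distinct data constants of $X$, add to $X$ a copy of $Y_h$. In this copy the roots are replaced by that triple, and all other data constants by fresh URIs. Isomorphisms between inputs extend along $Z_j$. Moreover,
\begin{equation}\label{eq:fill}
c_h\colon(x,y,z)\text{ can be derived from }Z_j(X)
\end{equation}
for all $h\le j$ and all distinct data constants $x,y,z$ of $X$. Each $Y_h$ will have the form $Z_{h-1}(X_h^{v_h})$. Its roots will be those of $X_h^{v_h}$ in the sense of Lemma~\ref{lem:glue}, in some order.

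We claim that $Z_j(X_{j+1}^v)\notin W_{3,k+1}$ for all $v$. Colours above $j+1$ do not occur. The quads of colour $j+1$ are those of $X_{j+1}^v$, which has no wide path. For $h\le j$, we use the following invariant for $g\ge h$: the quads of colour $h$ in $Y_g$ form a union of copies of $X_h^{v_h}$, and a non-root data constant of such a copy lies in no other such copy and is not a root of $Y_g$. For $g=h$ this holds because there is only one copy. When copies of $Y_g$ are attached to an input $X$ of higher colour, the non-root constants in question are replaced by fresh URIs. So they remain private to their copy of $X_h^{v_h}$, and they lie outside $X$. This preserves the invariant. It also shows that the quads of colour $h$ in $Z_j(X_{j+1}^v)$ satisfy the hypothesis of Lemma~\ref{lem:glue}. The claim follows.

The quads of a flat derivation have width at most $3$. So we may apply Lemma~\ref{lem:twist} to $Z_j$ and the flat derivation from $D_{j+1}$, and obtain $\gamma$, $S$ and $v'$. Since $\gamma$ has width $3$ and the derivation is flat, $\gamma=c\colon(x,y,z)$ with $\{x,y,z\}=\{d_i,d_{i+1},d_{i+2}\}$. Since $\gamma$ is derived, $R$ writes to $c$. For every $v\notin S$, the constants $x,y,z$ occur in $X_{j+1}^v$. By \eqref{eq:fill} and Lemma~\ref{lem:twist}(iii), $c$ therefore differs from $c_1,\ldots,c_j$.

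Put $c_{j+1}=c$, $v_{j+1}=v'$ and $Y_{j+1}=Z_j(X_{j+1}^{v'})$, with roots $(x,y,z)$. By Lemma~\ref{lem:twist}(ii), $\gamma$ can be derived from $Y_{j+1}$. This completes the construction. \qed
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Quad-systems}
The dChase, the safety conditions, the RR class and the correspondence with ternary rules are due to Joseph et al.~\cite{JKMS}. Their hardness results concern the complexity of entailment. Our bounds concern the size of the materialization, for a fixed query and over all rule sets in a class that express it.

\paragraph{Finite chase and Datalog}
Marnette~\cite{Marnette} showed that rule sets whose Skolem chase always terminates have polynomial data complexity. Kr\"otzsch and Rudolph~\cite{KR11} and Zhang, Zhang and You~\cite{ZZY} simulate Skolem terms of bounded depth by tuples. This is the closest earlier work. The equivalence with Datalog in the first sentence of Theorem~\ref{thm:safe} is a variant of it, and so is Lemma~\ref{lem:datalog}. In those translations, the arity is determined by the size of the largest term. The additional step here is to bound the arity by the growth rate of a restricted chase, which is what makes the exponents tight.

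Terminating restricted chases can express queries beyond Datalog, including some in PTIME~\cite{KMR}. They can express all decidable homomorphism-closed queries~\cite{BCKRT}, and there are decidable termination criteria that go beyond polynomial time~\cite{HK}. Theorems~\ref{thm:wide} and~\ref{thm:contexts} apply to all such rule sets over quads, provided that their chase is layered.

\paragraph{Size of materializations}
Calautti, Gottlob and Pieris~\cite{CGP} give worst-case optimal bounds on the semi-oblivious chase of guarded rules. Fattebert et al.~\cite{FJKPW} bound the relations computed by a Datalog program. Both analyse given rules, without minimizing over all rule sets for a query. Kr\"otzsch~\cite{K11} uses the arity of Datalog calculi as a measure of their space requirements. Theorem~\ref{thm:safe} shows that this measure remains exact when safe existential rules are allowed. We know of no earlier lower bounds with exact polynomial exponents that range over all existential rule sets for a query.

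\paragraph{Arity hierarchies}
Afrati and Cosmadakis~\cite{AC} studied the arity hierarchy of Datalog, and Grohe~\cite{Grohe} proved it strict on graphs. So the existence of queries of every arity is not new. The inputs $X_q^v$ and the idea of moving the odd position come from~\cite{CFI}, and Hella~\cite{Hella} used related structures to prove arity bounds. Lemma~\ref{lem:twist} applies this idea to Skolem terms of unbounded depth. We have not found the hierarchy of Theorem~\ref{thm:contexts} in the literature.

\paragraph{Cores and symmetry}
Minimal retractions and blocks of nulls are standard in data exchange~\cite{FKP}. Relating small orbits to small supports is standard in the study of symmetric computation~\cite{BGS,AD}. Lemmas~\ref{lem:retract}--\ref{lem:spread} combine these two ideas for a procedure that is not itself symmetric.

\section{Summary and Conclusion}\label{sec:concl}

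\begin{table}[t]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
Query & Rule sets compared & Derived quads & Blank nodes\\
\hline
arity $1\le\alpha\le3$ & universally safe/msafe/csafe & $\Theta(n^\alpha)$ & $0$\\
arity $4\le\alpha<\infty$ & universally safe/msafe/csafe & $\Theta(n^\alpha)$ & $\Theta(n^{\lceil\alpha/3\rceil})$\\
$W_{a,N}$, $a\ge4$ & all & $\Theta(n^a)$ & $\Theta(n^{\lceil a/3\rceil})$\\
$W_{3,k+1}$ & all that write to $\le k+1$ contexts & $\Theta(n^3)$ & $0$\\
$W_{3,k+1}$ & all that write to $\le k$ contexts & $\Theta(n^3)$ & $\Theta(n)$\\
\hline
\end{tabular}
\caption{Optimal worst-case cost of the dChase under the simple local semantics, for $k\ge1$. In the last three rows, the lower bounds hold for every layered chase.}
\label{tab:summary}
\end{table}

Table~\ref{tab:summary} collects the results. Among universally safe rule sets, the Datalog arity of a query determines both exponents of its smallest dChase. The best exponents are already achieved by csafe rules with one layer of blank nodes. For wide paths, giving up safety does not help either. Rules of higher arity can thus be translated into quads, but at a price in blank nodes that no rewriting avoids.

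Our method has two limits. Theorem~\ref{thm:safe}(i) uses inputs with blank nodes to bound the depth, so it does not cover rule sets that are safe only on inputs without them. Also, Lemma~\ref{lem:retract} needs each round to satisfy all current triggers of the rules it applies. We leave open whether the same exponents hold for strategies that draw further consequences after each single trigger, and for smallest universal models.

\appendix
\section{Proofs for Section~\ref{sec:rr}}

\begin{proof}[Lemma~\ref{lem:glue}]
Suppose that $x_1,\ldots,x_s$ is a wide path in $Y$. Marks occur only at positions $1$ and $\ell$, and hence only on non-roots. So $x_1$ is a non-root at position $1$ of some copy $A$.

Say that the prefix $x_1,\ldots,x_j$ \emph{follows} $A$ if each $x_g$, $g\le j$, is a constant of $A$ at position $g$, and all edges that the wide path requires among these entries belong to $A$. The prefix of length $1$ follows $A$.

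Let a prefix of length $j<s$ follow $A$, and suppose that it does not end in the three roots of $A$. Then some $x_g$ with $j-2\le g\le j$ is a non-root. (If $j<3$, take $g=1$.) The required edge from $x_g$ to $x_{j+1}$ belongs to $A$, since $x_g$ occurs in no other copy. So $x_{j+1}$ is a constant of $A$ at position $j+1$. Any other required edge into $x_{j+1}$ either has a non-root end or joins two roots of $A$ at the correct positions. In the first case it belongs to $A$ for the same reason. In the second case it belongs to $A$ by Property~\ref{prop:cfi}(i). So the prefix of length $j+1$ follows $A$.

The whole path cannot follow $A$. Otherwise $x_s$ would be a constant of $A$. Being marked, it is a non-root of the copy that contains its mark, so that copy would be $A$. Then $A$ would have a wide path, contrary to Property~\ref{prop:cfi}(i). Hence some prefix follows $A$ and ends in the three roots. It follows that $X_q^v$ contains a sequence at positions $1,\ldots,i+2$ that has all required edges and ends in $d_i,d_{i+1},d_{i+2}$.

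The same argument, run backwards from $x_s$, shows that $X_q^v$ contains a sequence at positions $i,\ldots,\ell$ that has all required edges and begins with $d_i,d_{i+1},d_{i+2}$. Every edge of $G$ lies within $\{1,\ldots,i+2\}$ or within $\{i,\ldots,\ell\}$. All constants at positions $1$ and $\ell$ are marked. So the two sequences together form a wide path in $X_q^v$, contradicting Property~\ref{prop:cfi}(i). \qed
\end{proof}

\end{document}
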